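# Controllability of Linear Positive Systems without Polyhedrality: Exact Tests in the Non-Resonant Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a discrete-time linear system with rational data can be steered from rest, by nonnegative inputs, to every state of a given polytope or polyhedral cone. The controllable subset need not be polyhedral or closed, and the number of inputs is arbitrary. For each fixed diagonalizable system matrix we give an exact test that runs in polynomial time. It uses constants that are shown to exist but are not computed. For suitable such matrices, the shortest steering input is nevertheless longer than a tower of exponentials of any prescribed height. When the matrix is part of the data and is non-resonant, the problem reduces to the Positivity Problem for simple linear recurrences, for which a recent preprint gives an algorithm. The non-resonant class contains all diagonalizable matrices, all matrices with real spectrum, and all nonnegative matrices of order at most six. The resonant case remains open.

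**Keywords:** Linear positive systems, Controllability, Non-polyhedral cones, Decidability, Linear recurrence sequences

## 1. Introduction

This paper is about deciding whether a discrete-time linear positive system can be steered from rest to prescribed states. We give an exact test that does not require the set of controllable states to be polyhedral. It applies to systems with rational data whose matrix is diagonalizable or, more generally, non-resonant (Definition 1).

Positive systems describe quantities such as masses, concentrations and flows, which cannot be negative [2]. Their inputs cannot be negative either, so the states controllable from the origin form a cone rather than a subspace. The Cayley–Hamilton theorem gives no bound on the number of steps. The cone may grow forever and may fail to be closed.

The classical theory asks whether this cone is the whole positive orthant [2, 3]. Zeinaly, van Schuppen and De Schutter [1] observed that applications need much less, and they put a different question at the centre: *is every state of a prescribed target set reachable from the origin in finitely many steps with nonnegative inputs?* They answered it by linear programming when the cone is polyhedral and a bound on its vertex number is known. This is a strong restriction. For a single input, an irreducible matrix and a controllability matrix of full rank, polyhedrality forbids every positive eigenvalue other than the Perron root [1, Th. 3]; see also [4, 5]. Without polyhedrality, lengthening the horizon can confirm a positive answer but not a negative one.

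The closest work on deciding reachability is that of Fijalkow et al. [6]. They treat stable matrices some power of which has real spectrum, with inputs in a polytope that has the origin in its relative interior. This excludes nonnegative inputs. They certify non-reachability by algebraic separating hyperplanes, and they relate polytopic inputs to the Positivity Problem for linear recurrences. We use both ideas.

For simple recurrences, Ouaknine and Worrell [7] decided ultimate positivity, and Karimov et al. [9] showed that a Positivity oracle decides many other properties of a given orbit. A December 2026 preprint [10] decides Positivity itself for simple recurrences. For general recurrences there is a Diophantine obstacle at order six [8]. These results concern one given sequence, so they can check a proposed separating hyperplane. To decide controllability, one must find out whether any of a continuum of real hyperplanes separates, and one must handle targets lying on the hyperplane.

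Our results, all for rational data, are the following.

- For non-resonant systems, Theorem 2 finds an algebraic separating vector, or shows that no real one exists, in at most $n+2$ rounds, where $n$ is the number of states.
- Theorem 3(a) decides controllability of polytopes and polyhedral cones in polynomial time for every fixed diagonalizable matrix. The constants in this algorithm are ineffective. The result is unconditional and does not use [10].
- Theorem 3(b) gives one algorithm for all non-resonant systems, relative to Positivity for simple recurrences. Together with [10], it yields decidability (Corollary 2). Theorem 4 gives the converse reduction.
- Theorem 5 gives diagonalizable multi-input positive systems for which the steering time exceeds a tower of exponentials.

Section 2 formulates the problem and Section 3 collects the concepts we need. Section 4 describes the controllable subsets by separating vectors. Section 5 contains the test and the lower bounds. The number-theoretic estimates are in Appendix A.

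## 2. Problem Formulation

### 2.1. The polyhedral view

Consider the system
$$x(t+1)=Ax(t)+Bu(t),\qquad x(0)=0,\qquad u(t)\in\mathbb R^m_+,$$
with $A\in\mathbb Q^{n\times n}$ and $B=[b_1\ \dots\ b_m]\in\mathbb Q^{n\times m}$. It is positive if $A$ and $B$ are nonnegative. Our test does not need this assumption, and our lower bounds hold under it. As in [1], the $T$-step, finite and infinite controllable subsets are
$$\mathrm{Conset}_T=\mathrm{cone}(B\ AB\ \dots\ A^{T-1}B),\qquad \mathrm{Conset}_{\mathrm f}=\bigcup_{T\ge1}\mathrm{Conset}_T,\qquad \mathrm{Conset}_\infty=\overline{\mathrm{Conset}_{\mathrm f}}.$$

A *target* $C_{\rm obj}$ is a polytope or a polyhedral cone, given by finitely many rational generators. It is contained in a convex cone if and only if its generators are. Hence it suffices to test a single state $p\in\mathbb Q^n$. If $\mathrm{Conset}_{\mathrm f}=\mathrm{Conset}_T$ for a known $T$, this is a linear program. Very simple systems already have no such $T$.

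**Example 1.** Let $A=\mathrm{diag}(4,2,1)$, $b=(1,1,1)^{\mathrm T}$ and $p=(2,1,1)^{\mathrm T}$. The vectors $A^kb=(4^k,2^k,1)^{\mathrm T}$ lie on a parabola, and each spans an extreme ray. Thus neither $\mathrm{Conset}_{\mathrm f}$ nor $\mathrm{Conset}_\infty$ is polyhedral. We will see that $p$ belongs to the second set but not to the first.

### 2.2. The approach of this paper

We work with vectors $y$ such that $y^{\mathrm T}A^kb_j\ge0$ for all $j$ and $k$. These inequalities imply a semialgebraic condition on the behaviour as $k\to\infty$. An algebraic $y$ satisfying that condition violates only finitely many of them. Imposing the violated inequalities and choosing a new $y$ may create later violations, and this process need not end.

However, successive choices fail in disjoint time intervals. Radon's argument for Helly's theorem [13] therefore combines $n+2$ of them into a vector that never fails. Targets on the boundary are then handled by facial reduction, in the sense of [14].

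This leads to three subproblems:

1. Decide whether a given polyhedron contains a vector that is nonnegative on all $A^kb_j$, and find one.
2. Use such vectors to decide whether $p\in\mathrm{Conset}_\infty$ and whether $p\in\mathrm{Conset}_{\mathrm f}$.
3. Compare the cost of this decision with the number of steps needed to reach $p$.

## 3. Concepts and Notation

### 3.1. Matrices and algebraic numbers

Let $\mathbb N=\{0,1,\dots\}$. A nonzero eigenvalue $\lambda$ of $A$ has *rational angle* if $\lambda/|\lambda|$ is a root of unity, and *irrational angle* otherwise. It is *defective* if it is a multiple root of the minimal polynomial of $A$.

**Definition 1.** The matrix $A$ is *resonant* if it has two defective nonzero eigenvalues of equal modulus, one with rational angle and one with irrational angle. It is *regular* if no nonzero eigenvalue with rational angle is defective.

Diagonalizable matrices are regular. Regular matrices and matrices with real spectrum are non-resonant. Resonance requires $n\ge6$, and for $n=6$ it forces all eigenvalues to have the same modulus. The eigenvalues of maximal modulus of a nonnegative matrix have rational angle [17]. Hence every nonnegative matrix with $n\le6$ is non-resonant.

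In Sections 4 and 5.1, a *constant* depends only on $n$ and on the minimal polynomial of $A$, and so do the constants implied by $O(\cdot)$. The integer $\tau\ge1$ bounds the bit size of each rational number in the data.

We write $h$ for the absolute logarithmic Weil height [18]. A nonzero algebraic number $a$ of degree at most $D$ satisfies Liouville's inequality
$$e^{-Dh(a)}\le|a|\le e^{Dh(a)}.\tag{1}$$
The degree of an algebraic vector is the degree of the field generated by its entries. Its height is the largest height of an entry. A vector is *small* if its degree is $O(1)$ and its height is $O(\tau)$. A bounded number of field operations preserves smallness and takes polynomial time.

We use the following *sampling theorem* [15, Ch. 13]. Given a Boolean combination of sign conditions on integer polynomials in $n$ variables, one can decide whether it has a real solution and, if so, compute an algebraic one. If $n$ and the degrees are bounded and the coefficients have bit size $O(\tau)$, this takes polynomial time, and the solution is small however many polynomials there are.

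### 3.2. Generators of the controllable subsets

Consider the multiplicative group generated by the numbers $\lambda/|\lambda|$, where $\lambda$ ranges over the nonzero eigenvalues of $A$. Let $L$ be the order of its torsion subgroup. It is computable, since a basis of the multiplicative relations among given algebraic numbers is computable [7, Cor. 3.2]. Put
$$M=A^L.$$
The numbers $\mu/|\mu|$, for the nonzero eigenvalues $\mu$ of $M$, generate a torsion-free group. In particular, every eigenvalue of $M$ with rational angle is positive. Taking powers preserves the sizes of Jordan blocks at nonzero eigenvalues, so $M$ is regular, or non-resonant, whenever $A$ is.

For finite sets $F\subset\mathbb Q^n$ and $J\subset\mathbb Q^n\cap\mathrm{im}\,A^n$, define
$$G(F,J)=F\cup\{M^kc\mid c\in J,\ k\in\mathbb N\}.$$
Then $\mathrm{Conset}_{\mathrm f}=\mathrm{cone}\,G(F_0,J_0)$, where
$$F_0=\{A^kb_j\mid 0\le k<n,\ j\le m\},\qquad J_0=\{A^kb_j\mid n\le k<n+L,\ j\le m\}.$$

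### 3.3. Linear recurrence sequences

Let $\psi$ be the minimal polynomial of $M$ with all factors $x$ removed. Let $\mathcal W$ be the space of real sequences satisfying the recurrence with characteristic polynomial $\psi$. We identify a sequence with its first $\deg\psi$ terms. Since $\psi(M)$ vanishes on $\mathrm{im}\,A^n$, the sequence
$$w_{y,c}(k)=y^{\mathrm T}M^kc$$
lies in $\mathcal W$ for all $y\in\mathbb R^n$ and $c\in\mathrm{im}\,A^n$.

Every $w\in\mathcal W$ has a unique expansion
$$w(k)=\sum_{\rho,\ell}\rho^kk^\ell g_{\rho,\ell}(k),\qquad g_{\rho,\ell}(k)=\sum_{\mu}a_{\mu,\ell}\,(\mu/\rho)^k.\tag{2}$$
The second sum is over the roots $\mu$ of $\psi$ that have modulus $\rho$ and multiplicity greater than $\ell$. The $a_{\mu,\ell}$ are linear forms in $w$ with algebraic coefficients, and each $g_{\rho,\ell}$ is real-valued.

**Definition 2.** The *leading part* of a nonzero $w\in\mathcal W$ is $g_{\rho,\ell}$, for the lexicographically largest pair $(\rho,\ell)$ that has a nonzero coefficient in (2). The set $\mathcal U\subseteq\mathcal W$ consists of $0$ and of all $w$ whose leading part is nonnegative on $\mathbb N$. A *threshold* of $w$ is an integer $N$ such that $w(k)>0$ for all $k\ge N$.

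A linear recurrence sequence is *simple* if its characteristic polynomial has no repeated root. *Simple Positivity* is the problem of deciding whether all terms of a given simple integer recurrence sequence are nonnegative. Rational sequences reduce to integer ones by scaling. Below, *the oracle* means an oracle for this problem.

The following result comes from a recent preprint. We do not reprove it, and we use it only in Corollary 2.

**Theorem 1** ([10, Th. 1.1]). *Simple Positivity is decidable, by a single algorithm for all orders.*

## 4. Characterization of the Controllable Subsets

### 4.1. Behaviour at infinity

The first proposition is essentially contained in [7].

**Proposition 1.**

(a) *The set $\mathcal U$ has a quantifier-free semialgebraic description with integer coefficients, computable from $\psi$.*

(b) *Every nonnegative sequence in $\mathcal W$ belongs to $\mathcal U$.*

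*Proof.* Let $\xi$ be the tuple of the numbers $\mu/|\mu|$, for the roots $\mu$ of $\psi$. Let $\mathbb T$ be the closure of $\{\xi^k\mid k\in\mathbb N\}$. By Kronecker's theorem, $\mathbb T$ is the group of all tuples of unit complex numbers that satisfy the multiplicative relations of $\xi$. It therefore has a computable semialgebraic description [7, Cor. 3.2, Prop. 3.5].

The function $g_{\rho,\ell}$ is nonnegative on $\mathbb N$ if and only if $\sum_\mu a_{\mu,\ell}z_\mu\ge0$ for all $z\in\mathbb T$. This is a first-order condition on $w$, and so is the condition that $(\rho,\ell)$ is the leading pair. Quantifier elimination gives (a).

For (b), let $w\ne0$ be nonnegative with leading part $g=g_{\rho,\ell}$. Then $w(k)/(\rho^kk^\ell)=g(k)+o(1)$, so $\liminf g(k)\ge0$. Every tail of $(\xi^k)$ is a translate of a dense subset of $\mathbb T$, and so is dense. Hence $g\ge0$ on $\mathbb N$. ∎

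**Remark 1.** Sequences in $\mathcal U$ can be negative infinitely often. If $\theta/\pi$ is irrational, this happens for $1-\cos(k\theta-\varphi)-2^{-k}$ for a dense set of real $\varphi$, by Baire's theorem. The next proposition excludes this for algebraic sequences.

**Proposition 2.** *Let $A$ be non-resonant, and let $w\in\mathcal U\setminus\{0\}$ have algebraic terms.*

(a) *The sequence $w$ has a threshold, and one can be computed with the oracle.*

(b) *If $A$ is regular and $w$ is small, then $w$ has a threshold $O(\tau)$.*

*Proof.* Let $g=g_{\rho,\ell}$ be the leading part. The Cesàro mean of $g^2$ is $\sum_\mu|a_{\mu,\ell}|^2>0$. Since $0\le g^2\le(\sup g)\,g$, the mean of $g$ is positive too. That mean is the coefficient belonging to $\mu=\rho$. So $\rho$ is a root of $\psi$ of multiplicity greater than $\ell$.

Suppose $\ell\ge1$. Then $\rho$ is a defective eigenvalue of $M$, so $A$ is not regular. All other eigenvalues of $M$ of modulus $\rho$ have irrational angle, and by non-resonance none is defective. Hence $g$ is a positive constant. By (2),
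$$|w(k)/(\rho^kk^\ell)-g|\le K/k\qquad(k\ge1)$$
for a computable number $K$, which gives a threshold.

Suppose $\ell=0$. Choose rational constants $0<\gamma<\beta<1$ such that $\gamma$ exceeds every ratio $|\mu'|/|\mu|<1$ of moduli of roots of $\psi$. By (2),
$$w(k)/\rho^k\ge g(k)-K\gamma^k\qquad(k\in\mathbb N),$$
where $K$ is computable. If $w$ is small, then $K\le e^{O(\tau)}$ by (1), and the coefficient vector of $g$ is small.

Since $g=|g|$, Lemma 2 of Appendix A gives $g(k)\ge\beta^k$ for all $k\ge N'$. The number $N'$ is computable with the oracle, and it can be taken to be $O(\tau)$ if $w$ is small. Every $N\ge N'$ with $(\beta/\gamma)^N>K$ is a threshold. ∎

### 4.2. Separating vectors

Let $P\subseteq\mathbb R^n$ be a polyhedron given by rational inequalities, and let $J\subset\mathbb Q^n\cap\mathrm{im}\,A^n$ be finite. Define
$$Y_\infty=\{y\in P\mid w_{y,c}(k)\ge0\text{ for all }c\in J,\ k\in\mathbb N\},$$
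$$Y_N=\{y\in P\mid \text{for all }c\in J:\ w_{y,c}\in\mathcal U\text{, and }w_{y,c}(k)\ge0\text{ for }k<N\}.$$
By Proposition 1, the sets $Y_N$ are semialgebraic and contain $Y_\infty$. They decrease with $N$ and in general never stabilize. Nevertheless, $n+2$ of them settle whether $Y_\infty$ is empty.

**Theorem 2.** *Let $A$ be non-resonant.*

(a) *If $Y_\infty$ is nonempty, it contains an algebraic point. With the oracle, one can decide whether $Y_\infty$ is empty and, if it is not, compute such a point.*

(b) *If $A$ is regular, there is a constant $C$ such that $Y_\infty\ne\emptyset$ if and only if $Y_{C\tau}\ne\emptyset$. For fixed $n$ and fixed minimal polynomial, the computation in (a) then needs no oracle, takes polynomial time, and returns a small point.*

*Proof.* Put $N_0=0$. For $i=0,1,\dots,n+1$, proceed as follows.

- Apply the sampling theorem to $Y_{N_i}$. If this set is empty, then so is $Y_\infty$, and we stop.
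- Otherwise we obtain an algebraic point $y_i\in Y_{N_i}$. By Proposition 2, choose $N_{i+1}\ge N_i$ that is a threshold of every nonzero sequence $w_{y_i,c}$ with $c\in J$.

Suppose that the procedure never stops early. By construction,
$$w_{y_i,c}(k)<0\quad\Longrightarrow\quad N_i\le k<N_{i+1}.$$
These intervals are disjoint. Hence each inequality $y^{\mathrm T}M^kc\ge0$ is violated by at most one of $y_0,\dots,y_{n+1}$.

These $n+2$ points are affinely dependent. Compute numbers $t_i$, not all zero and in the field generated by the points, with $\sum t_i=0$ and $\sum t_iy_i=0$. Define
$$y=\frac{\sum_{t_i>0}t_iy_i}{\sum_{t_i>0}t_i}=\frac{\sum_{t_i<0}|t_i|y_i}{\sum_{t_i<0}|t_i|}.\tag{3}$$
The point $y$ is algebraic, and it lies in $P$ by convexity. Fix $c$ and $k$. The two convex combinations in (3) use disjoint sets of indices, so one of them uses no point violating the inequality for $(c,k)$. Thus $y^{\mathrm T}M^kc\ge0$. This shows that $y\in Y_\infty$ and proves (a).

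For (b), suppose that $N_i=O(\tau)$. We have $M^kc=r_k(M)c$, where $r_k$ is the remainder of $x^k$ modulo $\psi$. So the entries of $M^kc$ have bit size $O(\tau+k)$. The description of $\mathcal U$ is fixed. Hence $Y_{N_i}$ is defined by polynomially many polynomials of bounded degree, with coefficients of bit size $O(\tau)$.

It follows that $y_i$ is small and is found in polynomial time. By Proposition 2(b), we may take $N_{i+1}$ to be a constant multiple of $\tau$, without the oracle. There are only $n+2$ rounds, so all $N_i$ are at most $C\tau$ for a constant $C$, and the point (3) is small. Finally, if $Y_{C\tau}\ne\emptyset$, the procedure cannot stop early, so $Y_\infty\ne\emptyset$. ∎

This gives a finite characterization of the rational states in $\mathrm{Conset}_\infty$.

**Corollary 1.** *Let $A$ be regular. There is a constant $C$ such that, for all rational $B$ and $p$, the following are equivalent:*

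(a) *$p\in\mathrm{Conset}_\infty$.*

(b) *$y^{\mathrm T}p\ge0$ for every real $y$ such that $y^{\mathrm T}A^kB\ge0$ for $k<C\tau$ and $w_{y,c}\in\mathcal U$ for all $c\in J_0$.*

*Proof.* Take $J=J_0$ and
$$P=\{y\mid y^{\mathrm T}p=-1,\ y^{\mathrm T}f\ge0\text{ for all }f\in F_0\}.\tag{4}$$
By the separation theorem for closed cones, (a) holds if and only if $Y_\infty=\emptyset$. Now apply Theorem 2(b), enlarging the constant to pass from powers of $M$ to powers of $A$. ∎

## 5. Characterizations of Controllability

### 5.1. An exact test

Since $\mathrm{Conset}_{\mathrm f}$ need not be closed, one separating vector may not suffice. The following procedure starts from $(F,J)=(F_0,J_0)$.

**Step 1.** Choose a basis of $V=\mathrm{span}\,G(F,J)$ from $F\cup\{M^kc\mid c\in J,\ k<n\}$. Let $z$ be the sum of the basis vectors. If $p\notin V$, answer *no*.

**Step 2.** Apply Theorem 2 to $J$ and
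$$P=\{y\mid y^{\mathrm T}p\le0,\ y^{\mathrm T}z=1,\ y^{\mathrm T}f\ge0\text{ for all }f\in F\}.$$
If $Y_\infty=\emptyset$, answer *yes*. Otherwise let $y\in Y_\infty$ be the computed point. If $y^{\mathrm T}p<0$, answer *no*.

**Step 3.** Let $J'=\{c\in J\mid w_{y,c}=0\}$. Let $N$ be a common threshold of the sequences $w_{y,c}$ with $c\in J\setminus J'$. Put
$$F'=\big(F\cup\{M^kc\mid c\in J\setminus J',\ k<N\}\big)\cap y^\perp,$$
and return to Step 1 with $(F',J')$.

**Theorem 3.** *Consider the questions whether $C_{\rm obj}\subseteq\mathrm{Conset}_{\mathrm f}$ and whether $C_{\rm obj}\subseteq\mathrm{Conset}_\infty$, for a rational system $(A,B)$ and a target $C_{\rm obj}$.*

(a) *Let $A_0\in\mathbb Q^{n\times n}$ be regular, for instance diagonalizable. There is an algorithm that answers both questions in time polynomial in the length of $(A,B,C_{\rm obj})$, for all $A\in\mathbb Q^{n\times n}$ with the same minimal polynomial as $A_0$.*

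(b) *A single algorithm with an oracle for Simple Positivity answers both questions for all non-resonant $A$ of all orders.*

*Proof.* It suffices to test each generator $p$ of the target. For $\mathrm{Conset}_\infty$, apply Theorem 2 to (4). For $\mathrm{Conset}_{\mathrm f}$, we show that the procedure decides whether $p\in\mathrm{cone}\,G$, where $G=G(F,J)$.

Both negative answers are correct, since $\mathrm{cone}\,G$ lies in $V$ and in the half-space $y^{\mathrm T}x\ge0$.

To justify the positive answer, suppose that $p\in V\setminus\mathrm{cone}\,G$. Separation within $V$ gives a nonzero $y\in V$ with $y^{\mathrm T}p\le0$ and $y^{\mathrm T}x\ge0$ for all $x\in G$. This $y$ is nonnegative on the chosen basis and does not vanish on all of it, so $y^{\mathrm T}z>0$. A positive multiple of $y$ therefore lies in $Y_\infty$, and the procedure does not answer *yes* in this pass.

In Step 3 the sequences $w_{y,c}$ are algebraic and nonnegative, so $N$ exists by Propositions 1(b) and 2. By construction,
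$$G(F',J')=G\cap y^\perp.$$
Here $y^{\mathrm T}p=0$, and $y$ is nonnegative on $G$. So a representation of $p$ as a nonnegative combination of elements of $G$ can use only elements of $y^\perp$. Thus the question is unchanged. The dimension of $V$ drops, because $z\in V$ and $y^{\mathrm T}z=1$. Hence there are at most $n+1$ passes. Each is effective with the oracle, which proves (b).

In case (a), $L$ is a constant. So $F_0$ and $J_0$ consist of $O(m)$ vectors of bit size $O(\tau)$. If the data of a pass have bit size $O(\tau)$, then $y$ is small and $N=O(\tau)$. The set $F'$ again has entries of bit size $O(\tau)$, and $|F'|\le|F|+O(m\tau)$. By Theorem 2(b), each of the boundedly many passes takes polynomial time and needs no oracle. ∎

Combining Theorem 3(b) with Theorem 1 gives the following.

**Corollary 2** (using [10]). *Both questions of Theorem 3 are decidable for all rational non-resonant systems. In particular, they are decidable when $A$ is diagonalizable, when $A$ has real spectrum, and for all positive systems with at most six states.*

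**Example 2.** Return to Example 1. Here $L=1$ and $y^{\mathrm T}A^kb=y_14^k+y_22^k+y_3$. The condition at infinity says that the first nonzero entry of $y$ is positive. Together with $y^{\mathrm T}b\ge0$, it gives
$$y^{\mathrm T}p=y_1+y^{\mathrm T}b\ge0.$$
So $p\in\mathrm{Conset}_\infty$. In Step 2, the inequality $y^{\mathrm T}p\le0$ forces $y$ to be a positive multiple of $(0,1,-1)^{\mathrm T}$. The sequence $2^k-1$ vanishes only at $k=0$, so Step 3 keeps only $b$. Since $p$ is not a multiple of $b$, we conclude that $p\notin\mathrm{Conset}_{\mathrm f}$.

**Remark 2.** The algorithm of Theorem 3(a) contains finitely many constants that come from the Subspace Theorem, and our proof gives no values for them.

**Remark 3.** Suppose that no eigenvalue with rational angle has the same modulus as one with irrational angle. Then the leading part in Proposition 2 is always a positive constant, and thresholds can be computed directly. For such matrices Theorem 3(b) needs neither the oracle nor [10]. They include all matrices with real spectrum and all matrices whose eigenvalues have distinct moduli apart from conjugate pairs.

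### 5.2. Hardness and steering time

The next construction encodes recurrence inequalities in a positive system. The use of two coordinates to confine some inputs to a single time step is adapted from [6, Th. 2.4].

**Proposition 3.** *Let $R\in\mathbb Q^{d\times d}$, let $c_1,\dots,c_s\in\mathbb Q^d$, and let $Z$ be a rational matrix with $d$ columns. One can construct in polynomial time $A$, $B$ and $p$ with strictly positive rational entries and $n=d+3$, such that for every $T\ge1$ the following are equivalent:*

(a) *$p\in\mathrm{Conset}_T$.*

(b) *No real $y$ satisfies $y^{\mathrm T}ZR^kc_j>0$ for all $j\le s$ and $0\le k<T$.*

*The matrix $A$ depends only on $R$, and it is diagonalizable if $R$ is.*

*Proof.* Let $S$ be an invertible rational matrix whose first column is the all-ones vector $\mathbf 1$ and whose other columns are the differences $e_i-e_1$ of unit vectors. Put
$$\hat A=\mathrm{diag}(1,\varepsilon,0,\varepsilon R),\qquad A=S\hat AS^{-1}.$$
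As $\varepsilon\to0$, the matrix $A$ tends to $\mathbf 1\mathbf 1^{\mathrm T}/n$. Choose a rational $\varepsilon>0$ such that $A$ is strictly positive and $\varepsilon\|R\|_\infty\le1$.

Let the vectors $v_i$ be $0$ together with large positive and negative multiples of an echelon basis of $\ker Z$. Choose them so that their convex hull $\Pi=-\Pi$ contains every $x\in\ker Z$ with $\|x\|_\infty\le\max_j\|c_j\|_\infty$.

Let $\hat B$ have the columns $(1,0,0,\eta c_j)$ and $(1,\eta,\eta,\eta v_i)$, and let $\hat p=(2,\eta,\eta,0)$. For small rational $\eta>0$, both $B=S\hat B$ and $p=S\hat p$ are strictly positive. All these numbers can be chosen of polynomial bit size.

Consider a nonnegative combination of the columns of $\hat A^k\hat B$, $k<T$. Denote the weights of the two kinds of column by $\alpha_{jk}$ and $\beta_{ik}$. Its first three coordinates agree with those of $\hat p$ exactly when
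$$\sum_i\beta_{i0}=1,\qquad \beta_{ik}=0\ \ (k\ge1),\qquad\sum_{j,k}\alpha_{jk}=1.$$
Thus (a) holds if and only if some convex combination $x$ of the vectors $\varepsilon^kR^kc_j$, $k<T$, lies in $\Pi$. Every such $x$ has norm at most $\max_j\|c_j\|_\infty$, so $x\in\Pi$ is equivalent to $Zx=0$. By Gordan's theorem of the alternative, such an $x$ exists if and only if (b) holds. ∎

**Theorem 4.** *The complement of Simple Positivity reduces in polynomial time to the question $p\in\mathrm{Conset}_{\mathrm f}$ for multi-input positive systems with a strictly positive diagonalizable matrix. In particular, this question is NP-hard when the matrix is part of the data.*

*Proof.* Let $w$ be an integer recurrence sequence. Apply Proposition 3 to the inequalities
$$y>0,\qquad y\,(2w(k)+1)>0$$
in one unknown, with $R$ the direct sum of the companion matrix of $w$ and the scalar $1$. These inequalities are unsolvable for some horizon if and only if $w$ has a negative term. If $w$ is simple, then $R$ is diagonalizable. Finally, Simple Positivity is coNP-hard [7, Sect. 5]. ∎

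**Remark 4.** The reduction also applies when $w$ is not simple. A test for all positive systems with ten states would therefore decide Positivity at order six. By [8], this would settle open problems in Diophantine approximation. This is the obstacle to removing the non-resonance assumption.

We finally show that no polynomial bound on the horizon underlies Theorem 3(a). Write $\exp^{(q)}$ for the $q$-fold iterated exponential.

**Theorem 5.** *For every $q\ge1$ there is a strictly positive diagonalizable rational matrix $A$ of order $4q+13$ with the following property. For every sufficiently large integer $X$ there are strictly positive rational $B$ and $p$, of total bit size $O(\log X)$, such that $p\in\mathrm{Conset}_{\mathrm f}$ but $p\notin\mathrm{Conset}_T$ for all $T\le\exp^{(q)}(X)$.*

*Proof.* Let $r=q+2$ and $e^{i\theta}=(3+4i)/5$. This number is not an algebraic integer, so it is not a root of unity. In the unknowns $t,s_1,\dots,s_r$, and with $s_0=0$, consider the inequalities $t>0$, $Xs_r-t>0$ and
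$$s_{j-1}+2^{-k}\big(t(1-\cos k\theta)-s_j\sin k\theta\big)>0\qquad(1\le j\le r,\ 1\le k\le T).\tag{5}$$
The vectors $(1,2^{-k},2^{-k}\cos k\theta,2^{-k}\sin k\theta)$, $k\ge1$, form an orbit of a diagonalizable rational $4\times4$ matrix. Let $R$ be the direct sum of $r$ copies of that matrix, one for each $j$, and of a $2\times2$ identity matrix for the first two inequalities.

The system then has the form required by Proposition 3, with $n=4r+5=4q+13$. The data $B$ and $p$ have bit size $O(\log X)$. We may normalize $t=1$, and we write $\phi_k(s)=1-\cos k\theta-s\sin k\theta$.

*The system is unsolvable for some $T$.* Given $\delta>0$, density of the angles $k\theta$ gives $k\ge1$ with $\sin k\theta>0$ and $\phi_k(\delta)<0$. If $s_j\ge\delta$, then (5) for this $k$ implies
$$s_{j-1}>-2^{-k}\phi_k(\delta)>0.$$
The new lower bound depends only on $\delta$. Starting from $s_r\ge1/X$, we obtain $s_0>0$ from $r$ fixed inequalities, a contradiction. Hence $p\in\mathrm{Conset}_{\mathrm f}$.

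*The system is solvable for a long horizon.* By Baker's theorem [16], there is $\kappa\ge1$ such that $|\sin(k\theta/2)|>(k+1)^{-\kappa}$ for all $k\ge1$. Define
$$T_r=\lfloor(X/2)^{1/\kappa}\rfloor-1,\qquad T_{j-1}=\lfloor2^{T_j/\kappa}\rfloor-1\quad(2\le j\le r),\qquad s_j=(T_j+1)^{-\kappa}\quad(1\le j\le r).$$
Then $s_r\ge2/X$, and $s_{j-1}\ge2^{-T_j}$ for $j\ge2$. For $1\le k\le T_j$ we have
$$\phi_k(s_j)\ge2|\sin(k\theta/2)|\,\big(|\sin(k\theta/2)|-s_j\big)>0,$$
so (5) holds. For $k>T_j$ and $j\ge2$, it holds because $\phi_k(s_j)\ge-1$ and $s_{j-1}>2^{-k}$. So the system is solvable for $T=T_1$, and $p\notin\mathrm{Conset}_{T_1}$.

For large $X$ we have $T_{r-1}\ge X^2$. Moreover, $T_j\ge x^2$ with $x\ge X$ implies $T_{j-1}\ge e^{2x}$. Therefore $T_1\ge\exp^{(r-2)}(X)$. ∎

For these matrices, Theorem 3(a) decides controllability in time polynomial in $\log X$. The linear program over a finite horizon remains infeasible for the first $\exp^{(q)}(X)$ steps.

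## 6. Conclusion

Polyhedrality is not needed for an exact controllability test. For a fixed regular matrix, and in particular a diagonalizable one, a rational target can be tested in polynomial time. The test combines a number of time steps linear in the bit size with a semialgebraic condition at infinity, although the steering time itself can be a tower of exponentials. For all rational non-resonant systems together, the problem reduces to Simple Positivity, and so it is decidable by the result of [10].

Several questions remain. The resonant case is open, and Remark 4 shows why it is hard. We have not made the constants of Theorem 3(a) explicit, and we do not know whether the polynomial bound extends to non-resonant matrices that are not regular. Theorems 4 and 5 use several inputs, and we have not proved single-input versions.

## Appendix A. Sums of Powers

We quote two consequences of the Subspace Theorem from [11]. They are variants of estimates of Evertse [12], of van der Poorten and Schlickewei, and of Corvaja and Zannier. Absolute values are normalized as in [18], and $H=e^h$.

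**Theorem 6** ([11, Props. 2.2, 2.3]). *Let $E$ be a number field.*

(i) *Let $\xi_1,\dots,\xi_s$ be nonzero algebraic numbers, no quotient of two of which is a root of unity. Let $f$ be a positive function with $f(k)=o(k)$. Only finitely many tuples $(k,a_1,\dots,a_s)$, with $k\ge1$ and $a_i\in E^*$, satisfy $\sum a_i\xi_i^k=0$ and $\max h(a_i)<f(k)$.*

(ii) *Let $S$ be a finite set of places of $E$ containing the archimedean ones, let $v\in S$, and let $\delta>0$. Consider an infinite set of tuples of $S$-units $u_1,\dots,u_s$ and elements $a_1,\dots,a_s\in E^*$ such that*
$$\Big|\sum a_iu_i\Big|_v\le\max_i|a_iu_i|_v\,\Big(\prod H(a_i)\Big)^{-s-1-\delta}H([u_1:\dots:u_s:1])^{-\delta}.$$
*Then infinitely many of these tuples satisfy one nontrivial relation $\sum c_ia_iu_i=0$ with $c_i\in E$.*

**Lemma 1.** *Let $E\subset\mathbb C$ be a number field and let $0<\beta<1$. Let $\xi_1,\dots,\xi_s\in E^*$, no quotient of two of which is a root of unity. There is $C$, depending only on these data, such that*
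$$\Big|\sum a_i\xi_i^k\Big|\ge\beta^k\max_i|\xi_i|^k$$
*for all $\tau\ge1$, all $a_1,\dots,a_s\in E^*$ of height at most $\tau$, and all $k\ge C\tau$.*

*Proof.* Otherwise there is a sequence of counterexamples with $k$ strictly increasing and $h(a_i)=o(k)$. By (1), $|a_i|=e^{o(k)}$, which is already a contradiction if $s=1$.

For $s\ge2$, the tuples $(u_i)=(\xi_i^k)$ are distinct. Choose $S$ so that the $\xi_i$ are $S$-units. Let $v$ be the place of the given embedding, so that $|\cdot|_v$ is a fixed positive power of $|\cdot|$. We have
$$\prod H(a_i)=e^{o(k)},\qquad H([u_1:\dots:u_s:1])=H([\xi_1:\dots:\xi_s:1])^k.$$
For small $\delta$, all counterexamples with large $k$ therefore satisfy the inequality in Theorem 6(ii). So infinitely many satisfy one nontrivial relation $\sum c_ia_i\xi_i^k=0$. After deleting the terms with $c_i=0$, this contradicts Theorem 6(i). ∎

The sample points of Section 4 lie in varying number fields, so Lemma 1 does not apply to them directly. We pass to norms. A related passage from algebraic to integer sequences is made in [9].

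**Lemma 2.** *Let $\xi_1,\dots,\xi_s$ be distinct algebraic numbers of modulus one that generate a torsion-free group. Let $g(k)=\sum a_i\xi_i^k$, where $a=(a_i)$ is a nonzero algebraic vector. Let $\beta\in(0,1)$ be rational.*

(a) *If $a$ has degree at most $D$ and height at most $\tau$, where $\tau\ge1$, then $|g(k)|\ge\beta^k$ for all $k\ge C\tau$. Here $C$ depends only on the $\xi_i$, on $\beta$ and on $D$.*

(b) *With the oracle, one can compute $N$ such that $|g(k)|\ge\beta^k$ for all $k\ge N$.*

*Proof.* Put $E_0=\mathbb Q(\xi_1,\dots,\xi_s)$ and $E=E_0(a)$.

(a) Let $\sigma$ range over the $d\le D$ embeddings of $E$ into $\mathbb C$ that fix $E_0$. Then
$$\nu(k):=\prod_\sigma\sum_i\sigma(a_i)\xi_i^k=\sum_\eta\alpha_\eta\eta^k,$$
where $\eta$ ranges over the distinct products of $d$ of the $\xi_i$, with repetition allowed. The $\alpha_\eta$ lie in $E_0$ and have height $O(\tau)$. They are not all zero, because the group algebra of a finitely generated torsion-free abelian group is a Laurent polynomial ring and has no zero divisors.

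All $\eta$ have modulus one, and no quotient of two of them is a root of unity. There are finitely many possibilities for the set $\{\eta\mid\alpha_\eta\ne0\}$. Lemma 1, applied in the fixed field $E_0$ to each of these sets, gives $|\nu(k)|\ge\beta^{k/2}$ for $k\ge C'\tau$.

By (1), each factor of $\nu(k)$ has modulus at most $se^{D\tau}$. One of the factors is $g(k)$, so
$$|g(k)|\ge\beta^{k/2}(se^{D\tau})^{-D}.$$
This is at least $\beta^k$ for $k\ge C\tau$, if $C$ is large enough.

(b) Delete the terms with $a_i=0$. Now let $\sigma$ range over all embeddings of $E$ into $\mathbb C$, and put
$$\nu(k)=\prod_\sigma\sum_i\sigma(a_i)\sigma(\xi_i)^k,\qquad\Lambda=\prod_\sigma\max_i|\sigma(\xi_i)|.$$
The sequence $\nu$ is a computable simple recurrence sequence over $\mathbb Q$. Choose a rational $r$ with $\beta\Lambda<r<\Lambda$. Lemma 1, applied to each factor, shows that $|\nu(k)|\ge r^k$ for all large $k$.

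Thus the simple rational recurrence sequence $\nu(k)^2-r^{2k}$ has a nonnegative tail. By querying the oracle on successive tails, we find an index from which it is nonnegative. From that index on,
$$r^k\le|\nu(k)|\le K\Lambda^k|g(k)|,\qquad K=\prod_{\sigma\ne\mathrm{id}}\sum_i|\sigma(a_i)|,$$
where we used $|\xi_i|=1$. Since $r/\Lambda>\beta$, this yields a computable $N$. ∎
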